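# Global Formal Explanations beyond the 0–1 Loss: A Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Huang and Katz (2026) showed that subset-minimal *global* sufficient and contrastive reasons can be computed efficiently when a change of prediction is measured by the 0–1 loss. They asked whether this extends to other losses, such as the KL divergence. We determine exactly how far it extends. To every loss $\ell$ between model outputs we associate a number $\kappa(\ell)\in[1,\infty]$, and we allow an explanation to miss its target by a factor $\rho$. We prove that (i) if $\rho\ge\kappa(\ell)$, greedy deletion finds subset-minimal reasons of both kinds for every model and distribution, and (ii) if $\rho<\kappa(\ell)$, both tasks are NP-hard, even for Boolean decision trees of logarithmic depth under the uniform distribution. No efficient algorithm therefore has a better tolerance than greedy deletion, for any loss, unless P = NP. For finite output sets, the same number separates constant-factor approximability of cardinally minimal reasons from $n^{1-\varepsilon}$-inapproximability. Exact subset-minimality is tractable precisely for losses of negative type. For the KL divergence $\kappa=\infty$, so no constant tolerance suffices.

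## 1 Introduction

Explanations with provable guarantees are usually expensive to compute. When a tractable family is found, it is natural to ask which part of its definition is responsible. We answer this question for global probabilistic explanations.

**From local hardness to global tractability.** A sufficient reason is a set of features whose values preserve a prediction. A contrastive reason is a set whose resampling changes it. Local probabilistic sufficient reasons are hard to minimize even for decision trees (Arenas et al., 2022; Kozachinskiy, 2023). Bassan et al. (2026) showed that averaging over inputs makes the value function monotone. Greedy deletion then finds subset-minimal global reasons in polynomial time in two settings: decision trees with independent features, and arbitrary models with empirical distributions.

**From labels to general losses.** Those results compare outputs by testing equality. When outputs are scores or probability vectors, other comparisons are used. For example, Conmy et al. (2023) prune components using the average KL divergence between the original output and the output after resampling. The third open question of Bassan et al. suggests that such losses may retain the structure and tractability of global explanations.

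**From exact to tolerant guarantees.** A failure of monotonicity would not settle this question, since another algorithm might succeed or a small tolerance might repair the greedy one. Their second open question asks, in the context of estimated expectations, how much tolerance minimality guarantees need. We treat the loss and the tolerance together.

### Our Contributions

1. We define the *concavity gap* $\kappa(\ell)$ of a loss and show that it measures the worst failure of monotonicity. It is $1$ for total variation, $2$ for the largest change in a class probability, $4$ for quartic error, and $\infty$ for the KL divergence.
2. Our main result is a lower bound matching greedy deletion for *every* loss. Below tolerance $\kappa(\ell)$, subset-minimal global reasons are NP-hard to find in both settings above.
3. We show that the same threshold governs the approximation of cardinally minimal reasons.

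The main text states the results and their ideas. Complete proofs are in the appendix.

## 2 Preliminaries

**Setting.** A model $f$ maps $n$ features with finite domains to an output set $\mathcal Y$. A *loss* is a function $\ell:\mathcal Y^2\to[0,\infty)$ with $\ell(y,y)=0$. It need not be symmetric. For $R\subseteq[n]$, draw $x\sim\mathcal D$, and then draw $z\sim\mathcal D$ conditioned on $z_{\bar R}=x_{\bar R}$. The loss of resampling $R$ is

$$L(R)=\mathbb E\,\ell(f(x),f(z)).$$

For the 0–1 loss, the value functions of Bassan et al. are $v^g_{\rm con}(S)=L(S)$ and $v^g_{\rm suff}(S)=1-L(\bar S)$.

**Models and distributions.** For a decision tree with independent features, $L$ is computed in polynomial time by summing over pairs of leaves. For any efficiently evaluable model with an empirical distribution, it is computed by summing over pairs of rows.

**Conventions.** The loss and the tolerance are fixed. Upper bounds on running time assume a rational tolerance and efficiently computable rational loss values. A search problem is NP-hard if a polynomial-time algorithm for it implies P = NP.

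## 3 Forms of Reasons and Minimality

For $\delta>0$, a set $S$ is a *$\delta$-sufficient reason* if $L(\bar S)\le\delta$, and a *$\delta$-contrastive reason* if $L(S)\ge\delta$. For sufficient reasons, our $\delta$ is thus an error budget.

Fix a tolerance $\rho\ge1$. A *relaxed* sufficient reason satisfies $L(\bar S)\le\rho\delta$. A *relaxed* contrastive reason satisfies $L(S)\ge\delta/\rho$. Each task below has a sufficient and a contrastive version.

> **Subset Minimal Explanation with Tolerance $\rho$**
>
> **Input:** $f$, $\mathcal D$ and $\delta$, such that a $\delta$-reason exists.
>
> **Output:** A relaxed reason, no proper subset of which is a $\delta$-reason.

> **Cardinally Minimal Explanation with Tolerance $\rho$ and Ratio $r$**
>
> **Input:** As above.
>
> **Output:** A relaxed reason at most $r$ times as large as the smallest $\delta$-reason.

The original tasks correspond to $\rho=r=1$.

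## 4 Properties of the Global Value Functions under a General Loss

For a finitely supported vector $p$ on $\mathcal Y$, let

$$Q(p)=\sum_{y,y'}p(y)p(y')\ell(y,y').$$

On distributions, this is Rao's (1982) quadratic entropy. The loss has *negative type* if $Q(c)\le0$ whenever $\sum_yc(y)=0$.

**Definition 1.** The *concavity gap* $\kappa=\kappa(\ell)$ is the least number $\kappa\ge1$ such that

$$\sum_j\theta_jQ(q_j)\le\kappa\,Q\Big(\sum_j\theta_jq_j\Big)$$

for every finite mixture of finitely supported distributions $q_j$. If there is no such number, $\kappa=\infty$.

**Proposition 1.** *If $\kappa<\infty$, then $L(R)\le\kappa L(R')$ for every model, every distribution and all $R\subseteq R'$. For any loss, the inequality fails with every constant $\rho\in[1,\kappa)$, even for uniform Boolean features.*

The structure found for the 0–1 loss either survives entirely or disappears entirely.

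**Proposition 2.** *We have $\kappa=1$ if and only if $\ell$ has negative type. In that case $L$ is monotone, and it is submodular for independent features. Otherwise, each of monotonicity, submodularity and supermodularity fails for some model with uniform Boolean features.*

Standard losses of negative type include the 0–1 loss, squared error, total variation and squared Hellinger distance. Other natural losses have larger gaps.

**Proposition 3.** *Every metric has $\kappa\le2$. Moreover:*

| Outputs | Loss | $\kappa$ |
|---|---|---|
| Probability vectors, any number of classes | $\lVert y-y'\rVert_\infty$ | $2$ |
| Real numbers | $(y-y')^4$ | $4$ |
| Real numbers | $\mathbf 1[\lvert y-y'\rvert>1]$ | $\infty$ |
| Probabilities in $(0,1)$, two classes | KL divergence | $\infty$ |

*The KL divergence has $\kappa>1$ even when restricted to any three distinct probabilities in $[1/2,1)$.*

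## 5 Computational Complexity Results

Call an instance *simple* if $f$ is a decision tree of depth $O(\log n)$ on uniform Boolean features and $\delta$ is bounded below by a positive constant. The last condition means that our lower bounds do not rely on fine numerical precision.

### 5.1 Subset Minimal Explanations

We use the top-down deletion scheme of Bassan et al., with a relaxed target.

> **Algorithm 1.** Start with $S=[n]$. While some $i\in S$ leaves $S\setminus\{i\}$ a relaxed reason, delete it. Return $S$.

**Theorem 1.** *If $\rho\ge\kappa$, Algorithm 1 solves both subset-minimal tasks with $O(n^2)$ evaluations of $L$, for every model and distribution.*

The next two theorems show that this tolerance is optimal.

**Theorem 2.** *For every loss and every $1\le\rho<\kappa$, finding a subset-minimal sufficient reason with tolerance $\rho$ is NP-hard on simple instances.*

Hiding one good explanation is not enough to prove this, because an algorithm may spend its error budget elsewhere and return a different minimal set. We build a tree in which every efficiently found way of spending the budget overpays by a factor close to $\kappa$. Resampling a further set of features, which encodes a solution to a Label Cover instance, removes the excess.

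**Theorem 3.** *For every loss and every $1\le\rho<\kappa$, it is NP-hard on simple instances to find any relaxed contrastive reason, given that a $\delta$-contrastive reason exists.*

Together with Propositions 2 and 3, these results answer the question about alternative losses.

**Corollary 1.** *Assume P ≠ NP. For decision trees with independent features, exact subset-minimal global reasons of either kind can be found in polynomial time if and only if the loss has negative type. For the KL divergence, they cannot be found in polynomial time with any constant tolerance.*

### 5.2 Approximate Cardinally Minimal Explanations

Below $\kappa$, Theorem 3 excludes every approximation ratio for contrastive reasons. Sufficient reasons always admit ratio $n$, and this is nearly optimal.

**Theorem 4.** *(i) If $1\le\rho<\kappa$ and $0<\varepsilon<1$, approximating the cardinally minimal sufficient reason with tolerance $\rho$ and ratio $n^{1-\varepsilon}$ is NP-hard on simple instances.*

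*(ii) If $\mathcal Y$ is finite and $\rho>\kappa$, both cardinal tasks have polynomial-time algorithms with ratio $O_{\ell,\rho}(1/\delta)$ for decision trees with independent features. This ratio is constant on simple instances.*

### 5.3 Empirical Distributions

**Theorem 5.** *The hardness statements of Theorems 2, 3 and 4(i) also hold for decision trees under explicitly listed empirical distributions with three-valued features.*

The subset-minimal threshold is therefore $\kappa$ in both tractable settings of Bassan et al.

## 6 Limitations and Future Work

We apply the loss to two outputs and then average. Averaging the resampled outputs first, as in Covert et al. (2020), gives a different objective to which our lower bounds do not apply. The constants in our reductions are large and depend on $\ell$ and $\rho$. Two questions remain:

1. What is the best cardinal approximation ratio at exactly $\rho=\kappa$?
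2. Is the threshold lower for more restricted models, such as linear ones?

## 7 Conclusion

A single number attached to the loss determines when global explanations can be minimized efficiently. Greedy deletion attains this threshold for subset-minimality, and any improvement is NP-hard. The exact subset-minimality guarantees of Bassan et al. extend to all losses of negative type and, unless P = NP, to no others.

## References

- M. Arenas, P. Barceló, M. Romero, B. Subercaseaux. On computing probabilistic explanations for decision trees. NeurIPS, 2022.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. JACM, 1998.
- S. Bassan, X. Huang, G. Katz. Unifying formal explanations: A complexity-theoretic perspective. ICLR, 2026. arXiv:2602.18160.
- E. Blais, C. Canonne, T. Eden, A. Levi, D. Ron. Tolerant junta testing and the connection to submodular optimization and function isomorphism. SODA, 2018.
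- R. Carr, S. Doddi, G. Konjevod, M. Marathe. On the red-blue set cover problem. SODA, 2000.
- A. Conmy, A. Mavor-Parker, A. Lynch, S. Heimersheim, A. Garriga-Alonso. Towards automated circuit discovery for mechanistic interpretability. NeurIPS, 2023.
- I. Covert, S. Lundberg, S.-I. Lee. Understanding global feature contributions with additive importance measures. NeurIPS, 2020.
- S. Da Veiga. Kernel-based ANOVA decomposition and Shapley effects. arXiv:2101.05487, 2021.
- U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
- M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. Combinatorica, 1981.
- I. Hadad, G. Katz, S. Bassan. Formal mechanistic interpretability: Automated circuit discovery with provable guarantees. arXiv:2602.16823, 2026.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. Ann. Math. Statist., 1948.
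- F. Koriche, L. Bounia. Learning global probabilistic explanations. NeurIPS, 2026. arXiv:2611.29493.
- A. Kozachinskiy. Inapproximability of sufficient reasons for decision trees. arXiv preprint, 2023.
- K. Nyberg. Perfect nonlinear S-boxes. EUROCRYPT, 1991.
- C. R. Rao. Diversity and dissimilarity coefficients: A unified approach. Theoretical Population Biology, 1982.
- R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
- I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

# Appendix

Appendix A discusses related work. Appendices B–D prove the propositions, and Appendix E proves Theorem 1. Appendix F develops the tools used in Appendices G–J to prove Theorems 2–5.

## A Extended Related Work

The closest work is Bassan et al. (2026). Koriche and Bounia (2026) subsequently gave a Fourier description of the global 0–1 value function and a fixed-parameter algorithm for maximizing it. Hadad et al. (2026) use monotonicity to obtain subset-minimal circuits. The lower bounds of Arenas et al. (2022) and Kozachinskiy (2023) concern local explanations. We know of no earlier complexity classification of global reasons by their loss.

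The positive half of Proposition 2 is classical in substance. The concavity criterion comes from the theory of quadratic entropy (Rao, 1982), and the corresponding ANOVA decomposition for kernels appears in Da Veiga (2021).

Our reductions use the standard list-decoding argument for Label Cover and a standard perfect nonlinear function (Nyberg, 1991). Charging for each label used, as in Theorem 4(i), is familiar from Red-Blue Set Cover (Carr et al., 2000). Submodular minimization with a size penalty, as in Theorem 4(ii), follows an idea of Blais et al. (2018). Our contribution is the sharp threshold and the reductions that attain it for every loss.

## B Proof of Proposition 1

Let $p_R$ be the conditional law of $f(x)$ given $x_{\bar R}$. Given these features, $x$ and $z$ are independent and identically distributed, so

$$L(R)=\mathbb E\,Q(p_R).$$

For $R\subseteq R'$ we have $\mathbb E[p_R\mid x_{\overline{R'}}]=p_{R'}$. Apply Definition 1 conditionally on $x_{\overline{R'}}$ and take expectations to obtain $L(R)\le\kappa L(R')$. The following lemma gives sharpness.

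**Lemma 1.** *If $1\le\rho<\kappa$, there is a table $\psi:\{0,1\}^s\times\{0,1\}^s\to\mathcal Y$ with $\beta>\rho\alpha$, where*

$$\alpha=\mathbb E\,\ell(\psi(w,u),\psi(w',u')),\qquad \beta=\mathbb E\,\ell(\psi(w,u),\psi(w,u')),$$

*and $w,u,w',u'$ are independent and uniform.*

*Proof.* Choose a mixture with $\sum_j\theta_jQ(q_j)>\rho Q(\sum_j\theta_jq_j)$. By continuity, we may assume that all $\theta_j$ and $q_j(y)$ are multiples of $2^{-s}$ for some $s$. Assign a $\theta_j$ fraction of the rows $w$ to index $j$, and fill each such row with outputs in the proportions $q_j$. Then $\beta=\sum_j\theta_jQ(q_j)$ and $\alpha=Q(\sum_j\theta_jq_j)$. ∎

## C Proof of Proposition 2

For $p=\sum_j\theta_jq_j$, expanding the quadratic form gives

$$\sum_j\theta_jQ(q_j)-Q(p)=\sum_j\theta_jQ(q_j-p).\tag{1}$$

Thus negative type implies $\kappa=1$. Conversely, suppose $\sum_yc(y)=0$ and $Q(c)>0$. Let $p$ be uniform on the support of $c$. For small $\epsilon>0$, the equal mixture of $p\pm\epsilon c$ shows that $\kappa>1$.

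Since $(x,z)$ is exchangeable, replacing $\ell$ by $\bar\ell(y,y')=(\ell(y,y')+\ell(y',y))/2$ changes neither $L$ nor $Q$. If $\ell$ has negative type, Schoenberg's (1938) theorem gives a Euclidean embedding $g$ of the range of $f$ with $\bar\ell(y,y')=\|g(y)-g(y')\|^2$. For independent features, let $g\circ f=\sum_TF_T$ be the orthogonal decomposition of Hoeffding (1948). Then

$$L(R)=2\sum_{T\cap R\ne\emptyset}\mathbb E\|F_T\|^2,$$

which is a coverage function and hence submodular. Monotonicity follows from Proposition 1.

If $\kappa>1$, take $\psi$ with $\beta>\alpha$ and consider $\psi(w_1\oplus w_2,u)$. Resampling $u$ costs $\beta$. Resampling $u$ together with $w_1$, $w_2$, or both costs $\alpha$. Monotonicity and submodularity would each require $\alpha\ge\beta$, so both fail.

Finally, choose outputs with $\ell(y_0,y_1)>0$. The model $y_{x_1\oplus x_2}$ has the same positive loss on all nonempty sets, which violates supermodularity. ∎

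## D Proof of Proposition 3

**Metrics.** Average $\ell(y,y')\le\ell(y,y'')+\ell(y'',y')$ over $j\sim\theta$, $y,y'\sim q_j$ and an independent $y''\sim p$, where $p=\sum_j\theta_jq_j$. This gives $\kappa\le2$.

For the lower bound, take $r$ groups of $r$ points. Let $d$ be the metric that is $2$ within a group and $1$ between groups. If $q_j$ is uniform on group $j$ and $p$ is their equal mixture, then $Q(q_j)=2(1-1/r)$ and $Q(p)\le1+1/r$. The map

$$y\mapsto\frac1{2r^2}\big(d(y,y'),\,2-d(y,y')\big)_{y'}$$

realizes $d$, up to scaling, as the $\|\cdot\|_\infty$ distance between probability vectors. Let $r\to\infty$.

**A three-point bound.** Mix the uniform distribution on $\{y_0,y_1\}$, with weight $\theta\to0$, and the point mass at $y_*$. This gives

$$\kappa\ge\frac{\bar\ell(y_0,y_1)}{2\big(\bar\ell(y_0,y_*)+\bar\ell(y_*,y_1)\big)}.\tag{2}$$

With $(y_0,y_*,y_1)=(-1,0,1)$, we obtain $\kappa=\infty$ for the threshold loss and $\kappa\ge4$ for quartic error.

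**Quartic error.** Translate so that $p$ has mean zero. Then $Q(p)\ge2\mathbb E_p\,y^4$. The pointwise inequality $(y-y')^4\le4(y|y|-y'|y'|)^2$ gives

$$Q(q_j)\le8\operatorname{Var}_{q_j}(y|y|)\le8\,\mathbb E_{q_j}y^4.$$

Averaging over $j$ yields $\kappa\le4$.

**KL divergence.** Here $\bar\ell(y,y')=\frac12(y-y')(g(y)-g(y'))$, where $g(y)=\ln\frac y{1-y}$. For $r\ge2$, take $y_0=1/(2^r+1)$, $y_*=1/(r+1)$ and $y_1=1/2$. Then

$$\bar\ell(y_0,y_1)\ge\frac{r\ln2}8,\qquad\bar\ell(y_0,y_*)\le\frac12,\qquad\bar\ell(y_*,y_1)\le\frac{\ln r}4.$$

By (2), $\kappa=\infty$.

Since $g$ is strictly convex on $[1/2,1)$, the functions $1,y,g(y)$ are linearly independent on any three points there. Choose $c$ with $\sum c(y)=0$, $\sum c(y)y=1$ and $\sum c(y)g(y)=-1$. Then $Q(c)=-(\sum c(y)y)(\sum c(y)g(y))=1$, so Proposition 2 gives $\kappa>1$. ∎

## E Proof of Theorem 1

For sufficient reasons, $[n]$ is relaxed because $L(\emptyset)=0$. Let $S$ be the output, and let $S'\subseteq S\setminus\{i\}$ with $i\in S$. By Proposition 1,

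$$L(\overline{S'})\ge L(\overline{S\setminus\{i\}})/\kappa>\rho\delta/\kappa\ge\delta.$$

For contrastive reasons, the existence of a $\delta$-reason gives $L([n])\ge\delta/\kappa$, so $[n]$ is relaxed. At termination,

$$L(S')\le\kappa L(S\setminus\{i\})<\kappa\delta/\rho\le\delta.$$

There are at most $n$ deletions, and each search for one uses at most $n$ evaluations. ∎

## F Tools for the Hardness Proofs

Fix $1\le\rho<\kappa$ and the table $\psi$ of Lemma 1. All our models use only outputs of $\psi$. Rescale $\ell$ by a rational constant so that losses between these outputs are at most $1$. Fix two of them with $\ell(y_0,y_1)>0$.

### F.1 Label Cover

An instance consists of a bipartite graph $(V,E)$, an alphabet $\Sigma$, and a nonempty relation $C_e\subseteq\Sigma^2$ for each edge. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

> For every $\varepsilon_0>0$, it is NP-hard to distinguish instances with a labeling satisfying all edges (*Yes*) from instances where every labeling satisfies at most an $\varepsilon_0$ fraction (*No*). This holds for biregular graphs whose degrees and alphabet size are constants depending on $\varepsilon_0$.

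We may assume that the graph is regular. To arrange this, replace each vertex by as many copies as its degree, and each edge by all pairs of copies. Choosing a random copy of each vertex shows that soundness is preserved. We may also add unused labels, and take disjoint copies to make $N=|V|$ large.

A *choice* is a pair in $V\times\Sigma$. An *option* on $e=vv'$ is a triple $(e,\sigma,\sigma')$ with $(\sigma,\sigma')\in C_e$. Each reduction attaches a constant number of Boolean *label features* to every option. Such a feature *lies on* $e$ and *mentions* the choices $(v,\sigma)$ and $(v',\sigma')$.

For a feature set $R$, define

$$\mu(R)=\frac{\#\{\text{choices mentioned by }R\}}N,\qquad\pi(R)=\frac{\#\{\text{edges on which a feature of }R\text{ lies}\}}{|E|}.$$

In a Yes instance, fix a satisfying labeling and call the features attached to its options *honest*. Together they mention exactly $N$ choices.

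**Lemma 2.** *For constants $K\ge1$ and $0<\eta<1$, we can choose $\varepsilon_0$ so that, in every No instance, $\mu(R)\le K$ implies $\pi(R)\le\eta$.*

*Proof.* At most $\eta N/4$ vertices have more than $4K/\eta$ mentioned labels. By regularity, they meet at most an $\eta/2$ fraction of the edges. Give each vertex a uniformly random mentioned label, if it has one. If $\pi(R)>\eta$, the expected fraction of satisfied edges exceeds $(\eta/2)(\eta/4K)^2$. Take this number as $\varepsilon_0$. ∎

### F.2 Parities and Detectors

A parity of features is *hit* if its support meets $R$. Parities with disjoint nonempty supports are independent uniform bits. Resampling $R$ independently resamples those that are hit and preserves the others.

Consequently, suppose that the $2s$ arguments of $\psi(w,u)$ are such parities and that every bit of $u$ is hit. The loss of resampling $R$ is then

$$\begin{cases}\beta&\text{if no bit of }w\text{ is hit},\\ \alpha&\text{if every bit of }w\text{ is hit},\\ \text{at least }2^{-s}\beta&\text{in all cases}.\end{cases}\tag{3}$$

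The last bound holds because $w$ is unchanged with probability at least $2^{-s}$, independently of its value and of the two values of $u$.

Let $T$ divide $|\Sigma|$. An *$r$-bit detector at scale $T$* is specified by $r$ tuples, each containing $|\Sigma|/T$ choices. Its $j$th bit is the parity of the set of label features that mention some entry of the $j$th tuple. There are polynomially many detectors, and each reads a constant number of features.

A uniformly random choice is mentioned by $R$ with probability $\mu(R)/|\Sigma|$. Hence a uniformly random detector satisfies

$$\Pr[\text{some bit is hit}]\le\frac{r\mu(R)}T,\qquad\Pr[\text{some bit is not hit}]\le re^{-\mu(R)/T}\le\frac{rT}{\mu(R)}.\tag{4}$$

Call a pair consisting of an edge $e$ and a detector *clean* if the detector's bits have disjoint supports, none containing a feature that lies on $e$. This holds whenever the vertices in its tuples are distinct, pairwise nonadjacent, and not endpoints of $e$. A random pair is therefore unclean with probability $O(1/N)$. We always take $N$ large enough that this is at most $\eta$.

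### F.3 Combining Tests into a Tree

A *test* is a model that reads a fixed set of constantly many features. Given weighted tests, let $\Phi(R)$ be the weighted sum of their losses when $R$ is resampled.

**Lemma 3.** *Suppose that the weights are positive multiples of $1/Z$, where $Z=N^{O(1)}$, and sum to at most a constant $C$. For every constant $\Delta>0$, we can construct in polynomial time a tree of depth $O(\log N)$, with $O(\log N)$ additional control features, and a rational $\lambda=\Omega(1)$ such that:*

- *if $R$ contains no control feature, then $L(R)=\lambda\Phi(R)$;*
- *otherwise, $L(R)>\lambda\rho\Delta$.*

*Proof.* The control features are two bits $c_1,c_2$ and an $h$-bit address. Put $\lambda=Z/2^{h+2}$, where $h\ge1$ is least such that $2^h\ge CZ$ and $\lambda\rho\Delta<\ell(y_0,y_1)/64$. Assign $j$ addresses to each test of weight $j/Z$.

The tree first reads all control features. If $(c_1,c_2)=(1,1)$, it reads all features of the addressed test and returns its output. At an unused address it returns $y_0$. If $(c_1,c_2)\ne(1,1)$, it returns $y_j$, where $j$ is the parity of all control features. The first claim follows immediately.

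Suppose $R$ contains a control feature. With probability $1/8$, the input $x$ has $(c_1,c_2)=(0,0)$ and even address parity, so $f(x)=y_0$. Condition on such an $x$.

- If $R$ contains an address bit, then with probability at least $1/8$ the input $z$ has $(c_1,c_2)=(0,0)$ and odd address parity.
- Otherwise, with probability $1/2$ exactly one of $c_1,c_2$ changes.

In both events $f(z)=y_1$. Thus $L(R)\ge\ell(y_0,y_1)/64$. ∎

## G Proof of Theorem 2

**Constants.** Choose integers $\Delta$ and $P$ with

$$\Delta\ge\frac5{1-\rho\alpha/\beta},\qquad P\,2^{-s-1}\beta>\rho\Delta.$$

Set $\eta=1/(4P)$, $b=s/\eta$ and $K=b^{P+1}$. Take a Label Cover instance from Lemma 2, and add unused labels so that $b^P$ divides $|\Sigma|$.

**Construction.** For every *layer* $i\in[P]$, option $o$ and $j\in[s]$, create a label feature $x_{i,o,j}$. Let $W_{i,e}\in\{0,1\}^s$ have $j$th bit $\bigoplus_{o\text{ on }e}x_{i,o,j}$.

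Layer $i$ has one test

$$\psi(W_{i,e},X)$$

for each edge $e$ and each $s$-bit detector $X$ at scale $b^i$. Detectors read the label features of all layers. The tests within a layer have equal weights summing to $1$. Write $\Phi_i\le1$ for the contribution of layer $i$ to $\Phi$. Apply Lemma 3 and set $\delta=\lambda\Delta$.

**The loss of a layer.** Call layer $i$ *on* for $R$ if $\mu(R)\ge b^{i+1}$, and *off* if $\mu(R)\le b^{i-1}$. By (4), in an on layer all but a $2\eta$ fraction of the tests are clean and have every detector bit hit. In an off layer, all but an $\eta$ fraction have no detector bit hit. Together with (3), this gives:

- **(a)** If layer $i$ is on, then $\Phi_i(R)\ge2^{-s-1}\beta$.
- **(b)** If it is on and $\pi(R)\le\eta$, then $\Phi_i(R)\ge\beta-3\eta$.
- **(c)** If it is on and $R$ contains all its honest features, then $\Phi_i(R)\le\alpha+2\eta$.
- **(d)** If it is off and the layer-$i$ features in $R$ lie on at most an $\eta$ fraction of the edges, then $\Phi_i(R)\le2\eta$.

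For (d), observe that a test with no hit parity has loss zero.

Let $S$ be any valid output of the subset-minimal task, and put $R=\bar S$. Lemma 3 shows that $R$ has no control feature and that $\Phi(R)\le\rho\Delta$. The on layers are $1,\dots,k$ for some $k\ge0$. By (a) and the choice of $P$, we have $k<P$. Layer $k+1$ is not on, so

$$\mu(R)<b^{k+2}\le K.\tag{5}$$

We claim that $\pi(R)>\eta$ exactly in Yes instances. As $\pi(R)$ is easy to compute, this proves the theorem.

**No instances.** Lemma 2 and (5) give $\pi(R)\le\eta$.

**Yes instances.** Suppose that $\pi(R)\le\eta$. By (b),

$$k\beta\le\rho\Delta+3\eta P\le\rho\Delta+1.$$

Form $R'$ by adding to $R$ all honest features of layers $1,\dots,k+1$. Then $\pi(R')=1$, so $R'\supsetneq R$. Moreover,

$$\mu(R)\le\mu(R')\le\mu(R)+1\le b^{k+3}.$$

Layers $1,\dots,k$ remain on and now satisfy (c). Layers $i\ge k+4$ are off and have received no new features, so they satisfy (d). At most three layers remain. Hence

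$$\Phi(R')\le k\alpha+2\eta P+3\le\frac\alpha\beta(\rho\Delta+1)+4\le\frac{\rho\alpha}\beta\Delta+5\le\Delta.$$

The set $R'$ has no control feature, so $L(R')\le\delta$. Thus $\overline{R'}$ is a $\delta$-sufficient reason properly contained in $S$, a contradiction. ∎

## H Proof of Theorem 3

Control features with a large loss would themselves be contrastive reasons, so Lemma 3 is unsuitable here. We use the following mixing function instead.

**Lemma 4.** *For every $0<\eta<1$ there are $t$, with $2^{-t}\le\eta$, and $H:\{0,1\}^t\to\{0,1\}^{2s}$ with this property. For every $d\ne0$ and uniform $w$, the pair $(H(w),H(w\oplus d))$ is within total variation distance $\eta$ of uniform.*

*Proof.* Choose $m$ with $2^{4s-m}\le\eta$, and put $t=2m$. View $w$ as $(w_1,w_2)\in\mathbb F_{2^m}^2$. Let $H(w)$ be the image of $w_1w_2$ under a surjective $\mathbb F_2$-linear map onto $\{0,1\}^{2s}$.

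A nontrivial character of the pair has the form

$$(-1)^{\operatorname{Tr}\left(\xi w_1w_2+\xi'(w_1+d_1)(w_2+d_2)\right)},\qquad(\xi,\xi')\ne(0,0).$$

If $\xi=\xi'$, the exponent is a nonconstant affine function, so the mean is zero. Otherwise, the average over $w_1$ vanishes for all but one value of $w_2$. Every such mean therefore has magnitude at most $2^{-m}$. Fourier inversion bounds the total variation distance by $2^{4s-m}$. ∎

**Constants.** Choose rational $\eta,\delta>0$ with

$$\rho(\alpha+5\eta)<\delta<\beta-3\eta.$$

Take $H$ and $t$ from Lemma 4, and put $T=\lceil t/\eta\rceil$ and $K=T^2$. Take an instance from Lemma 2, padded so that $T$ divides $|\Sigma|$.

**Construction.** Create label features $x_{o,j}$ for $j\in[s]$. Let $U_e\in\{0,1\}^s$ have $j$th bit $\bigoplus_{o\text{ on }e}x_{o,j}$.

Let $\Omega$ be the set of pairs $(e,X)$, where $X$ is a $t$-bit detector at scale $T$. Add $\lceil\log_2(|\Omega|/\eta)\rceil$ address features, and assign the addresses cyclically to $\Omega$. A uniform address then selects a pair whose law is within $\eta$ of uniform. Give each address $a$ its own block $M_a$ of $t$ *mask features*.

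The tree reads the address $a$, which selects $(e,X)$. It then reads all features needed for

$$w=X\oplus M_a,\qquad u=U_e,$$

and returns $\psi\big(H(w)\oplus(0,u)\big)$. Its depth is logarithmic.

Write $(w,u)$ and $(w',u')$ for the values computed on $x$ and $z$, and let $d=w\oplus w'$. Conditionally on both addresses, $w$ is uniform and independent of $(d,u,u')$:

- If the addresses agree, $d$ and $u\oplus u'$ depend only on $x\oplus z$, which is independent of $x$. The mask makes $w$ uniform and independent of $u$.
- If they differ, the two distinct masks make $w,w'$ independent and uniform, and independent of $(u,u')$.

**Yes instances.** Let $R$ be the set of honest features. The addresses agree, and $u,u'$ are independent and uniform. Since $\mu(R)=1$, (4) shows that no detector bit is hit with probability at least $1-2\eta$ over the address.

At such an address $d=0$. The two arguments of $\psi$ share their first half, which is within $\eta$ of uniform, and have independent uniform second halves. The expected loss is at least $\beta-\eta$. Therefore $L(R)\ge\beta-3\eta>\delta$.

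**No instances.** Let $R$ be arbitrary. Given any $(d,u,u')$ with $d\ne0$, Lemma 4 bounds the expected loss by $\alpha+\eta$. If $d=0$ and $u=u'$, the loss is zero. Thus

$$L(R)\le\alpha+\eta+\Pr[d=0,\ u\ne u'].\tag{6}$$

Call an address *good* if no feature of $R$ lies on its edge, or if its pair is clean and every detector bit is hit. Suppose that the address of $x$ is good. If the two addresses agree, then either $u=u'$ or $d$ is uniform. If they differ, $d$ is uniform. Consequently,

$$\Pr[d=0,\ u\ne u']\le\Pr[\text{the address of }x\text{ is not good}]+2^{-t}.\tag{7}$$

If $\mu(R)\le K$, Lemma 2 bounds the probability on the right by $2\eta$. If $\mu(R)>K$, then (4) and the bound on unclean pairs bound it by $3\eta$. Both estimates include the error from assigning addresses. By (6) and (7),

$$L(R)\le\alpha+5\eta<\delta/\rho.$$

Thus Yes instances have a $\delta$-contrastive reason, while No instances have no relaxed one. To distinguish them, run the supposed algorithm within its time bound and evaluate $L$ on its output. The gap is constant, so fixed rational approximations of the loss values suffice. ∎

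## I Proof of Theorem 4

**Part (i).** Choose rational $\eta,\Delta>0$ with $\alpha+\eta\le\Delta<(\beta-2\eta)/\rho$. Put

$$\gamma=\frac{\ell(y_0,y_1)+\ell(y_1,y_0)}4\in(0,1],\qquad K=\lceil1/(\eta\gamma)\rceil.$$

Take an instance from Lemma 2. Create label features $x_{o,j}$ for $j\in[s]$, and let $W_e$ have $j$th bit $\bigoplus_{o\text{ on }e}x_{o,j}$. Add $M=N^{\lceil2/\varepsilon\rceil}$ blocks $u_1,\dots,u_M$ of $s$ padding features each. There are two kinds of tests:

- For each $e\in E$ and $i\in[M]$, the test $\psi(W_e,u_i)$ has weight $1/(|E|M)$.
- For each choice, a test of weight $\eta/N$ returns $y_j$, where $j$ is the parity of the features mentioning that choice.

The second kind contributes exactly $\eta\gamma\mu(R)$ to $\Phi(R)$. Apply Lemma 3 and set $\delta=\lambda\Delta$. The tree has $n=\Theta(M)$ features.

In a Yes instance, let $R$ consist of the padding features and the honest features. By (3), $\Phi(R)=\alpha+\eta\gamma\le\Delta$. So $\bar R$ is a $\delta$-sufficient reason of size $O(N)$. An algorithm with ratio $n^{1-\varepsilon}$ returns a relaxed reason of size $O(M^{1-\varepsilon}N)=O(M/N)$, which is at most $\eta M$ for large $N$.

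In a No instance, suppose that $S$ is a relaxed reason with $|S|\le\eta M$. Then $R=\bar S$ has no control feature and $\Phi(R)\le\rho\Delta<1$. This forces $\mu(R)\le K$, and hence $\pi(R)\le\eta$. At least a $1-\eta$ fraction of the padding blocks lie entirely in $R$. By (3),

$$\Phi(R)\ge(1-\eta)^2\beta\ge\beta-2\eta>\rho\Delta,$$

a contradiction. The size of the output therefore decides the Label Cover instance.

**Part (ii).** Let $L_0$ be the resampling loss of the same model under the 0–1 loss. It takes values in $[0,1]$ and is monotone and submodular by Proposition 2. Let $\Gamma>0$ be a rational upper bound on the operator norm of the matrix $\bar\ell$.

For $R\subseteq R'$, identity (1) gives

$$L(R)-L(R')=\mathbb E\,Q(p_R-p_{R'}),\qquad L_0(R')-L_0(R)=\mathbb E\|p_R-p_{R'}\|_2^2.$$

Hence

$$|L(R')-L(R)|\le\Gamma\big(L_0(R')-L_0(R)\big).\tag{8}$$

Fix a rational $c>0$ with $\kappa+c\le\rho$ and $1/\kappa-c\ge1/\rho$. If $\emptyset$ is a relaxed reason, return it. Otherwise, compute one candidate for each $k\in[n]$, using $\zeta=c\delta/(\Gamma k)$, and return the smallest candidate that is relaxed. We analyze the candidate for $k=|S^*|$, where $S^*$ is a smallest $\delta$-reason.

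For sufficient reasons, let $S$ minimize the submodular function $L_0(\bar S)+\zeta|S|$. This takes polynomial time (Grötschel et al., 1981). Comparison with $\emptyset$ gives $|S|\le1/\zeta$. Comparison with $S\cup S^*$ gives $L_0(\bar S)-L_0(\overline{S\cup S^*})\le\zeta k$. By (8) and Proposition 1,

$$L(\bar S)\le L(\overline{S\cup S^*})+c\delta\le(\kappa+c)\delta\le\rho\delta.$$

For contrastive reasons, start with $S=\emptyset$ and add features as long as one increases $L_0(S)$ by more than $\zeta$. Again $|S|\le1/\zeta$. At termination, submodularity gives $L_0(S\cup S^*)-L_0(S)\le\zeta k$. Therefore

$$L(S)\ge L(S\cup S^*)-c\delta\ge(1/\kappa-c)\delta\ge\delta/\rho.$$

In both cases the ratio is at most $\Gamma/(c\delta)$. ∎

## J Proof of Theorem 5

For any tree $f$ constructed above, draw a uniform input and replace every feature that $f$ does not read by a new symbol $\bot$. Give the tree arbitrary leaves on its $\bot$ branches, which are never reached. All probabilities are multiples of $2^{-\operatorname{depth}(f)}$. This is therefore the empirical distribution of a dataset that can be listed in polynomial time.

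**Sufficient reasons.** It suffices to check that Lemma 3 remains true. If no control feature is resampled, $x$ and $z$ select the same test, whose features are uniform. The loss is unchanged.

Otherwise, fix a row $x$ with $(c_1,c_2)=(0,0)$. All its non-control features are $\bot$, as in every row with $(c_1,c_2)\ne(1,1)$. Requiring $z$ to agree with $x$ on the retained non-control features therefore excludes only rows with $(c_1,c_2)=(1,1)$. This can only increase the probabilities of the events used for the lower bound in Lemma 3.

**Contrastive reasons.** In the Yes case no address feature is resampled, so the loss is unchanged. In the No case, let $a$ be the address of $x$.

If some feature of $M_a$ is retained, its value is not $\bot$, which forces $z$ to have address $a$. The pair is then distributed as in the equal-address case of Appendix H.

Otherwise, every retained mask feature is $\bot$. Given the retained values, $x$ and $z$ are independent rows whose own masks lie entirely in $R$. Each mask is uniform and independent of the rest of its row. Thus $w,w'$ are independent and uniform, and independent of $(u,u')$, as in the different-address case.

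Inequalities (6) and (7) therefore still hold. The address of $x$ is still uniform, so $L(R)\le\alpha+5\eta$ as before. ∎
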